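# Convergence of the Robust Diffusion Kalman Filter: A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main convergence result of Zorzi's *Distributed Kalman Filtering under Model Uncertainty* states that local observability and a small tolerance make the least favorable error covariance of a robust diffusion filter converge. That statement is false: on a locally observable network with four nodes, the mean square deviation grows exponentially for every tolerance. We give an elementary proof of a corrected statement. For nonsingular noise covariances, local observability and a small tolerance, the limiting error system is stable exactly when one matrix, formed from the diffusion weights and the local gains, is stable. In that case the covariance converges, although its limit may be singular.

**Index Terms.** Robust Kalman filtering, diffusion strategies, least favorable model.

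## I. Introduction

In a diffusion Kalman filter [2], every node of a sensor network updates its prediction with nearby measurements and then averages the result with those of its neighbors. Zorzi [1] combined this scheme with the robust filter of Levy and Nikoukhah [3], which guards against all models within a Kullback–Leibler tolerance $c$ of the nominal one. His main convergence result, [1, Proposition 4.4], assumes reachability, local observability and a small $c$. It asserts that the error system under the least favorable model has a stable limit, and that its covariance converges to a positive definite matrix.

The only proof we know is the one in [1], which imports four results:

1. The robust filter converges [4], [5]. In [4] this is shown by lifting the filter to a block model in a Krein space and applying a contraction theorem from [6], in the tradition of [7].
2. The least favorable model converges [8]. This is shown through an invariant set for an indefinite Riccati recursion and a perturbation argument. The filter gains are frozen at their limits, and a continuity assumption is made.
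3. Lyapunov recursions with convergent coefficients and a stable limit converge [2].
4. Averaging stable local filters gives a stable network. For this, [1] cites [2, Lemma 2].

The fourth step, as used in [1], is invalid, and **the proposition cannot be proved as stated, because it is false**. Section V gives a counterexample that uses the weight rule from the simulations of [1]. Positive definiteness of the limit can also fail, for a separate reason. Related effects are known: stable nodes can form an unstable adaptive consensus network [9], and detectability for given consensus weights is studied in [10].

We prove what remains true. The convergence of the system matrices holds under the original hypotheses. The other conclusions, with a positive semidefinite limit, hold when the limiting network matrix $\bar{\mathcal A}$ is stable. This hypothesis cannot be weakened, since the conclusion of [1] implies it, and we verify it in four cases.

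The proof uses none of the four imported results. A one-step matrix inequality replaces the Krein space construction. A change of variable makes the indefinite Riccati recursion *linear*, which removes the invariant set, the perturbation argument, the continuity assumption and the freezing of the gains. One elementary limit result, applied backward and then forward in time, finishes the argument.

Sections II and III fix the filters. Section IV contains the convergence proof, and also a short proof of the large-tolerance result of [1]. Section V gives the counterexample, and Section VI concludes.

## II. Background

The nominal model is

$$x_{t+1}=Ax_t+\Gamma_Bu_t,\qquad y_t=Cx_t+\Gamma_Du_t, \tag{1}$$

where $x_t\in\mathbb R^n$, $\Gamma_B=[\,B\;\;0\,]$ and $\Gamma_D=[\,0\;\;D\,]$. The input $u_t$ is normalized white Gaussian noise, independent of $x_0\sim\mathcal N(\hat x_0,V_0)$, and $V_0>0$. As in [1, Section II], **$B$ and $D$ are square and invertible throughout**, so reachability is automatic. Put $R=DD^\top$ and $S=C^\top R^{-1}C$. "Stable" means Schur stable.

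The robust filter of [3] is $\hat x_{t+1}=A\hat x_t+G_t(y_t-C\hat x_t)$, with

$$
\begin{aligned}
G_t&=AV_tC^\top(CV_tC^\top+R)^{-1},\\
P_{t+1}&=A(V_t^{-1}+S)^{-1}A^\top+BB^\top,\\
V_{t+1}^{-1}&=P_{t+1}^{-1}-\theta_tI .
\end{aligned} \tag{2}
$$

Here $\theta_t\in[0,\|P_{t+1}\|^{-1})$ solves $\gamma(P_{t+1},\theta_t)=c$, where

$$\gamma(P,\theta)=\log\det(I-\theta P)+\operatorname{tr}\big((I-\theta P)^{-1}-I\big).$$

The error $e_t=x_t-\hat x_t$ satisfies $e_{t+1}=F_te_t+E_tu_t$, with

$$F_t=A-G_tC=A(I+V_tS)^{-1},\qquad E_t=\Gamma_B-G_t\Gamma_D .$$

We record two elementary facts. First, completing the square shows that for every gain $L$,

$$P_{t+1}\le (A-LC)V_t(A-LC)^\top+LRL^\top+BB^\top . \tag{3}$$

The difference between the two sides is $(L-G_t)(CV_tC^\top+R)(L-G_t)^\top$. In particular,

$$P_{t+1}=F_tV_tF_t^\top+E_tE_t^\top,\qquad E_tE_t^\top\ge BB^\top. \tag{4}$$

Second, let $h(s)=s-\log(1+s)$, an increasing bijection of $[0,\infty)$, and put $r=h^{-1}(c)$. If $P$ has eigenvalues $p_i$ and $V^{-1}=P^{-1}-\theta I$, then $\theta V$ has eigenvalues $r_i=\theta p_i/(1-\theta p_i)$, and

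$$\gamma(P,\theta)=\sum_i h(r_i). \tag{5}$$

Thus $\gamma$ is strictly increasing in each $\theta p_i$, and $\theta_t$ exists and is unique. Moreover, $\gamma(P,\theta)=c$ forces $r_i\le r$. Since $V$ has the eigenvectors of $P$, with eigenvalues $(1+r_i)p_i$, we get

$$\theta I\le rV^{-1},\qquad P\le V\le(1+r)P. \tag{6}$$

The monotonicity of $\gamma$ appears in [4], and a uniform comparison of $V$ with $P$ is used in [11].

## III. Distributed Robust Kalman Filter

There are $N$ nodes, and node $k$ measures the $k$-th block of $y_t$. Accordingly $C=\operatorname{col}(C_1,\dots,C_N)$ and $D=\operatorname{diag}(D_1,\dots,D_N)$. The neighborhood $\mathcal N_k$ of node $k$ contains $k$. Keeping only the blocks indexed by $\mathcal N_k$ gives

$$y^{loc}_{k,t}=C^{loc}_kx_t+\Gamma_ku_t .$$

Node $k$ runs (2) from $V_{k,0}>0$ with $(C_k^{loc},\Gamma_k)$ in place of $(C,\Gamma_D)$. We mark the resulting quantities with the index $k$, as in $S_k$, $G_{k,t}$, $F_{k,t}$ and $E_{k,t}$. The algorithm of [1] starts from $\hat x_{k,0}=\hat x_0$ and computes

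$$\psi_{k,t+1}=A\hat x_{k,t}+G_{k,t}(y_{k,t}^{loc}-C_k^{loc}\hat x_{k,t}),\qquad 
\hat x_{k,t+1}=\sum_l w_{lk}\psi_{l,t+1}.$$

The weights $W=[w_{lk}]$ are nonnegative, vanish for $l\notin\mathcal N_k$, and satisfy $\sum_lw_{lk}=1$. Hence the stacked error $\chi_t=\operatorname{col}_k(x_t-\hat x_{k,t})$ obeys $\chi_{t+1}=\mathcal A_t\chi_t+\mathcal E_tu_t$, where

$$\mathcal A_t=(W^\top\otimes I)\operatorname{diag}_k(F_{k,t}),\qquad 
\mathcal E_t=(W^\top\otimes I)\operatorname{col}_k(E_{k,t}). \tag{7}$$

## IV. Least Favorable Performance

On a horizon $[0,T]$, the least favorable model of [1], [3] is (1) driven by

$$u_t=H_te_t+K_t^{1/2}\varepsilon_t,$$

where $\varepsilon_t$ is normalized white Gaussian noise independent of $x_0$. Its coefficients are computed backward from $\Pi_{T+1}=0$:

$$
\begin{aligned}
X_t&=\Pi_{t+1}+\theta_tI, & K_t&=(I-E_t^\top X_tE_t)^{-1},\\
H_t&=K_tE_t^\top X_tF_t, & \Pi_t&=F_t^\top X_tF_t+H_t^\top K_t^{-1}H_t .
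\end{aligned} \tag{8}
$$

In [1], the matrices $\Pi_t$, $H_t$ and $K_t^{1/2}$ are written $\Omega_t^{-1}$, $\Gamma_{H_t}$ and $\Gamma_{L_t}$. We take the symmetric square root, a choice that affects no covariance.

The vector $\eta_t=\operatorname{col}(\chi_t,e_t)$ satisfies $\eta_{t+1}=\mathcal F_t\eta_t+\mathcal G_t\varepsilon_t$, with

$$\mathcal F_t=\begin{bmatrix}\mathcal A_t&\mathcal E_tH_t\\0&F_t+E_tH_t\end{bmatrix},\qquad 
\mathcal G_t=\begin{bmatrix}\mathcal E_t\\E_t\end{bmatrix}K_t^{1/2}. \tag{9}$$

Its covariance therefore satisfies

$$\mathcal Q_{t+1}=\mathcal F_t\mathcal Q_t\mathcal F_t^\top+\mathcal G_t\mathcal G_t^\top, \tag{10}$$

where $\mathcal Q_0$ does not depend on $T$. The average mean square deviation is $\overline{\mathrm{MSD}}_t=N^{-1}\mathbb E\|\chi_t\|^2$, with the expectation taken under this model.

### A. Convergence analysis

We begin with the forward recursion. If $(A,C)$ is observable, pole placement gives a gain $L$ such that $A_L=A-LC$ satisfies $A_L^n=0$. Choose $b\ge1$ with

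$$\sum_{j=0}^{n-1}2^jA_L^j(BB^\top+LRL^\top)(A_L^j)^\top\le b\,BB^\top, \tag{11}$$

and put $q=1-1/b$ and $c_0=h(1/(2b))$. For $0\le c\le c_0$ we have $r\le 1/(2b)$, so

$$(1+2r)q\le1-b^{-2}<1. \tag{12}$$

**Proposition 4.1.** *Let $(A,C)$ be observable and $0\le c\le c_0$. Then $V_t,P_t,F_t,E_t$ converge to limits $\bar V,\bar P,\bar F,\bar E$ that do not depend on $V_0$, and $\bar V\ge\bar P\ge BB^\top$. Both $\bar F$ and $\bar J=\bar V\bar F^\top\bar P^{-1}$ are stable.*

*Proof.* By (6), $V_t\le2P_t$ for $t\ge1$. Iterate (3) $n$ times with the gain $L$ of (11). Since $A_L^n=0$, this gives $P_t\le bBB^\top$ for $t\ge n$, whatever $V_0$ is. By (4),

$$F_tV_tF_t^\top\le P_{t+1}-BB^\top\le qP_{t+1}\qquad(t\ge n). \tag{13}$$

For $V,V'>0$, let $d(V,V')$ be the least $\delta\ge0$ such that $V\le(1+\delta)V'$ and $V'\le(1+\delta)V$. Then $\log(1+d)$ is the Thompson metric used in [4]. Consider two solutions of (2), one of them primed, at a time $t\ge n$.

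*From $V_t$ to $P_{t+1}$.* Let $\delta=d(V_t,V_t')$. Using (3) with $L=G_t'$, and then (13), we obtain

$$P_{t+1}\le P_{t+1}'+\delta F_t'V_t'F_t'^\top\le(1+q\delta)P_{t+1}'.$$

By symmetry,

$$d(P_{t+1},P_{t+1}')\le q\,d(V_t,V_t'). \tag{14}$$

*From $P_{t+1}$ to $V_{t+1}$.* Drop the time indices, and now let $\delta=d(P,P')$ and $\lambda=1+\delta$. We have $\theta'\le\lambda\theta$. Otherwise $\theta P\le\lambda\theta P'<\theta'P'$, and (5) would give $\gamma(P,\theta)<\gamma(P',\theta')$, although both equal $c$. Using (6) and $\lambda-\lambda^{-1}\le2\delta$, we find

$$V^{-1}\le\lambda P'^{-1}-\lambda^{-1}\theta'I=\lambda V'^{-1}+(\lambda-\lambda^{-1})\theta'I\le\big(1+(1+2r)\delta\big)V'^{-1}.$$

The same holds with the two solutions exchanged. Together with (12) and (14), this yields

$$d(V_{t+1},V_{t+1}')\le(1-b^{-2})\,d(V_t,V_t'). \tag{15}$$

Take $V'_t=V_{t+1}$. The sequence $V_t$ is bounded and $\|V-V'\|\le d(V,V')\max(\|V\|,\|V'\|)$, so its increments are summable. Hence $V_t$ converges, and (15) shows that all solutions have the same limit. The other limits follow by continuity, since $V_t\ge P_t\ge BB^\top$ for $t\ge1$.

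Finally, (6) and (13) give

$$\bar F\bar V\bar F^\top\le q\bar V,\qquad 
\bar J^\top\bar V^{-1}\bar J=\bar P^{-1}\bar F\bar V\bar F^\top\bar P^{-1}\le q(1+r)\bar V^{-1}.$$

Both factors $q$ and $q(1+r)$ are less than one, so $\bar F$ and $\bar J$ are stable. ∎

Next we linearize (8). Put $J_t=V_tF_t^\top P_{t+1}^{-1}$ and define

$$Y_{T+1}=V_{T+1},\qquad Y_t=V_t+J_t(Y_{t+1}-P_{t+1})J_t^\top. \tag{16}$$

This has the form of the Rauch–Tung–Striebel covariance recursion [12], and the next result is an analogue of the two-filter formula of smoothing theory [13]. Since $V_{t+1}\ge P_{t+1}$, induction gives $Y_t\ge V_t>0$.

With $M_t=[\,F_t\;\;E_t\,]$ and $\Lambda_t=\operatorname{diag}(V_t,I)$, the matrix $Y_t$ is the upper left block of

$$\Sigma_t=\Lambda_t+\Lambda_tM_t^\top P_{t+1}^{-1}(Y_{t+1}-P_{t+1})P_{t+1}^{-1}M_t\Lambda_t>0. \tag{17}$$

**Proposition 4.2.** *For every $c\ge0$ and every $T$, recursion (8) is well defined, $K_t\ge I$, and*

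$$\Pi_t=V_t^{-1}-Y_t^{-1},\qquad 
\Sigma_t=\begin{bmatrix}Y_t&Y_tH_t^\top\\H_tY_t&K_t+H_tY_tH_t^\top\end{bmatrix}, \tag{18}$$

$$F_t+E_tH_t=Y_{t+1}J_t^\top Y_t^{-1}. \tag{19}$$

*Proof.* The formula for $\Pi_t$ holds at $T+1$. Assume it at $t+1$. Write $P=P_{t+1}$ and $Y_+=Y_{t+1}$, and omit the index $t$. By (2),

$$X=P^{-1}-Y_+^{-1}\ge0 .$$

By (4), $M\Lambda M^\top=P$, so (17) gives

$$M\Sigma=Y_+P^{-1}M\Lambda. \tag{20}$$

Therefore $M^\top XM\Sigma=M^\top P^{-1}(Y_+-P)P^{-1}M\Lambda=\Lambda^{-1}\Sigma-I$. In other words,

$$\Sigma^{-1}=\Lambda^{-1}-M^\top XM=
\begin{bmatrix}V^{-1}-F^\top XF&-F^\top XE\\-E^\top XF&I-E^\top XE\end{bmatrix}.$$

This matrix is positive definite, so $0<I-E^\top XE\le I$. Thus $K$ exists and $K\ge I$.

By (8), the Schur complement of the lower right block is $V^{-1}-\Pi$. Its inverse is the upper left block $Y$ of $\Sigma$. This completes the induction, and block inversion gives the rest of (18). The first block column of (20) now reads $(F+EH)Y=Y_+J^\top$, which is (19). ∎

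The matrices in (8)–(10) depend on $T$ as well as on $t$. We say that such a family $Z_t$ *settles* to $\bar Z$ if it is bounded uniformly in $t$ and $T$, and $Z_t\to\bar Z$ as $\min(t,T-t)\to\infty$. This implies the convergence considered in [1]: for all $0<\alpha<\beta<1$,

$$\max_{\alpha T\le t\le\beta T}\|Z_t-\bar Z\|\to0\qquad(T\to\infty).$$

A convergent sequence that does not depend on $T$ settles. Settling is preserved by sums, products, unit time shifts and positive semidefinite square roots. It is also preserved by inversion when the inverses are bounded.

The next statement is a two-sided version of the standard limit result in [2].

**Proposition 4.3.** *Let $\Phi_t$ and $U_t$ settle to $\bar\Phi$ and $\bar U$, with $\bar\Phi$ stable. Suppose that one of the following holds for $0\le t\le T$:*

- *$Z_{t+1}=\Phi_tZ_t\Phi_t^\top+U_t$, with $Z_0$ bounded in $T$;*
- *$Z_t=\Phi_tZ_{t+1}\Phi_t^\top+U_t$, with $Z_{T+1}$ bounded in $T$.*

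*Then $Z_t$ settles to the unique solution of $\bar Z=\bar\Phi\bar Z\bar\Phi^\top+\bar U$.*

*Proof.* Reversing time reduces the second case to the first. The map $Z\mapsto\bar\Phi Z\bar\Phi^\top$ has spectral radius less than one, so $\bar Z$ exists and is unique. Choose a norm on matrices in which this map has operator norm less than some $\sigma<1$.

Put $a_t=\|Z_t-\bar Z\|$. For each $\epsilon>0$ there is an $m$, independent of $T$, such that

$$a_{t+1}\le\sigma a_t+\epsilon\qquad(m\le t\le T-m).$$

First take $\epsilon=1$. At most $2m$ steps lie outside this range, and their coefficients are bounded. So $a_t\le a$ for some constant $a$ independent of $t$ and $T$. For arbitrary $\epsilon$ we then get

$$a_t\le\sigma^{t-m}a+\frac{\epsilon}{1-\sigma}\qquad(m\le t\le T-m),$$

which proves the claim. ∎

We can now prove the corrected form of [1, Proposition 4.4]. If every $(A,C_k^{loc})$ is observable, then so is $(A,C)$. Choose one $b$ that satisfies (11) for all these $N+1$ pairs, each with its own $L$ and $R$. The resulting $c_0=h(1/(2b))>0$ depends neither on $W$ nor on the initial conditions.

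**Theorem 4.4.** *Let $B$ and $D$ be invertible, let every $(A,C_k^{loc})$ be observable, and let $0\le c\le c_0$. For all $V_0>0$ and $V_{k,0}>0$, the following hold.*

1. *$\mathcal F_t$ and $\mathcal G_t$ settle to limits $\bar{\mathcal F}$ and $\bar{\mathcal G}$ that do not depend on the initial conditions.*
2. *$\bar{\mathcal F}$ is stable if and only if $\bar{\mathcal A}=(W^\top\otimes I)\operatorname{diag}_k(\bar F_k)$ is stable.*
3. *If $\bar{\mathcal A}$ is stable, then $\mathcal Q_t$ settles to the unique solution of*
$$\bar{\mathcal Q}=\bar{\mathcal F}\bar{\mathcal Q}\bar{\mathcal F}^\top+\bar{\mathcal G}\bar{\mathcal G}^\top .$$
*This solution is positive semidefinite, and its $n\times n$ diagonal blocks are at least $BB^\top$. In particular, $\overline{\mathrm{MSD}}_t$ converges to a finite constant over $[\alpha T,\beta T]$ as $T\to\infty$.*

*Proof.* By Proposition 4.1, the sequences $V_t,P_t,F_t,E_t,J_t,\mathcal A_t,\mathcal E_t$ converge to limits independent of the initial conditions, and $\bar J$ is stable.

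Apply Proposition 4.3 to (16), with $\Phi_t=J_t$ and $U_t=V_t-J_tP_{t+1}J_t^\top$. It shows that $Y_t$ settles to some $\bar Y\ge\bar V$. Since $Y_t^{-1}\le V_t^{-1}$, the inverses settle too. Then $\Sigma_t$ settles by (17), and $H_t$ and $K_t$ settle by (18). With (9), this proves the first claim.

By (19), the diagonal blocks of the block triangular matrix $\bar{\mathcal F}$ are $\bar{\mathcal A}$ and $\bar Y\bar J^\top\bar Y^{-1}$. The latter is stable, which proves the second claim.

For the third, apply Proposition 4.3 to (10). The limit satisfies $\bar{\mathcal Q}\ge\bar{\mathcal G}\bar{\mathcal G}^\top$. The bound on its diagonal blocks follows because $K_t\ge I$ and every block row of $\operatorname{col}(\mathcal E_t,E_t)$ has the form $[\,B\;\;*\,]$. ∎

The condition on $\bar{\mathcal A}$ does not involve the least favorable model. It holds in the following cases.

**Corollary 4.5.** *Under the hypotheses of Theorem 4.4, each of the following makes $\bar{\mathcal A}$ stable:*

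- *(a) the matrix $\bar{\mathcal A}$ of the ordinary diffusion filter ($c=0$) is stable, and $c$ is sufficiently small;*
- *(b) $W$ is sufficiently close to $I$, as for the local filter of [1] and for its consensus filter with a small consensus parameter;*
- *(c) $S_1=\dots=S_N$;*
- *(d) $n=1$.*

*Proof.* (a) Let $\bar V_k^0=\bar P_k^0$ be the limit for $c=0$, and put $\delta=d(\bar V_k,\bar V_k^0)$. The derivation of (14) uses only (3), (4) and (13), so it also applies to solutions with two different tolerances in $[0,c_0]$. With (6), it gives $1+\delta\le(1+r)(1+q\delta)$. Hence $\delta\le b^2r$ by (12), and $\bar{\mathcal A}$ is continuous at $c=0$. Stability is an open condition.

(b) The matrices $\bar F_k$ are stable and independent of $W$, so openness applies at $W=I$.

(c) The $\bar F_k$ coincide, so $\bar{\mathcal A}=W^\top\otimes\bar F_1$. The spectral radius of $W$ is one.

(d) Every absolute row sum of $\bar{\mathcal A}$ is at most $\max_k|\bar F_k|<1$. ∎

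### B. Optimality property under large deviations

Formula (5) also shortens the proof of the other result of [1], found in its Section IV-B. Fix a nondegenerate Gaussian prior for $x_t$ at node $k$, independent of $c$. From this prior, let one centralized step of (2) produce $P,\theta,V$, and let one local step produce $P_k,\theta_k,V_k$. The matrices $P$ and $P_k$ do not depend on $c$.

Three Gaussian densities of $(x_{t+1},y_t)$ are compared in [1]:

- $p^{loc}$ is the nominal local density. It models the measurements outside $\mathcal N_k$ as independent nondegenerate noise. Under it, $x_{t+1}$ given $y_t$ has law $\mathcal N(\psi,P_k)$, where $\psi=\psi_{k,t+1}$.
- $\tilde p^{loc}$ is the same density with the conditional covariance $P_k$ replaced by $V_k$.
- $\tilde p$ is the nominal centralized density with the conditional covariance $P$ replaced by $V$.

The result of [1] is written $\mathbb D_{KL}(\tilde p,\tilde p^{loc})\ll\mathbb D_{KL}(\tilde p,p^{loc})$ for large $c$. The argument there treats this as the divergence to $+\infty$ of

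$$\Delta(c)=\mathbb D_{KL}(\tilde p,p^{loc})-\mathbb D_{KL}(\tilde p,\tilde p^{loc}),$$

and assumes that the largest eigenvalues of $P$ and $P_k$ are simple. That assumption is unnecessary.

**Proposition 4.6.** *For a fixed prior, there is $\kappa>0$ such that $2\Delta(c)\ge\kappa c-n\log(2c+2)$ for all $c\ge1$. In particular, $\Delta(c)\to\infty$.*

*Proof.* Since $P_k^{-1}-V_k^{-1}=\theta_kI$,

$$2\Delta(c)=2\,\mathbb E_{\tilde p}\log\frac{\tilde p^{loc}}{p^{loc}}
=\theta_k\,\mathbb E_{\tilde p}\|x_{t+1}-\psi\|^2-\log\det(V_kP_k^{-1}).$$

As $\psi$ is a function of $y_t$, the last expectation is at least $\operatorname{tr}V$. By (5) and $h(s)\le s$, we have $\theta\operatorname{tr}V\ge c$, and so $\operatorname{tr}V\ge c\|P\|$.

By (6), the log-determinant is at most $n\log(1+r)$. The inequality $\log(1+r)\le(1+r)/2$ gives $1+r\le2c+2$. Finally, $\theta_k$ increases with $c$, so we may take $\kappa=\|P\|\,\theta_k|_{c=1}$. ∎

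## V. Counterexample

Take the path $1-2-3-4$, with

$$A=\begin{bmatrix}0&4\\4&0\end{bmatrix},\quad B=I,\quad C_1=[\,1\;\;0\,],\quad C_2=C_3=[\,0\;\;0\,],\quad C_4=[\,0\;\;1\,].$$

Let $D_k=1$ and $V_0=V_{k,0}=I$. Nodes 1 and 2 have access to a measurement of the first coordinate, and nodes 3 and 4 to a measurement of the second. Since $A$ exchanges the coordinates, every $(A,C_k^{loc})$ is observable.

As in the simulations of [1], take $w_{lk}$ proportional to $|\mathcal N_l|$ for $l\in\mathcal N_k$. Then $w_{23}=w_{32}=3/8$. All hypotheses of [1, Proposition 4.4] hold.

**Proposition 5.1.** *In this example, for every $c\ge0$ and all $0\le t\le T$,*

$$\overline{\mathrm{MSD}}_t\ge\tfrac18\,(9/4)^t .$$

*Proof.* The local recursions (2) keep $V_{k,t}$ diagonal. Hence there are numbers $\sigma_{k,t}\in(0,1)$ such that

$$F_{k,t}=A\operatorname{diag}(\sigma_{k,t},1)\quad(k=1,2),\qquad 
F_{k,t}=A\operatorname{diag}(1,\sigma_{k,t})\quad(k=3,4).$$

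In particular, $\mathcal A_t$ has nonnegative entries.

Consider the trajectory with $e_0=(1,1)^\top$ and $u_s=0$ for all $s$. Then $\chi_0$ is the all-ones vector and $\chi_{s+1}=\mathcal A_s\chi_s$. Let $f_s$ be the second error coordinate at node 2, and let $g_s$ be the first error coordinate at node 3. By nonnegativity,

$$f_{s+1}\ge4w_{32}\,g_s=\tfrac32g_s,\qquad g_{s+1}\ge4w_{23}\,f_s=\tfrac32f_s .$$

Thus $\|\chi_t\|^2\ge2(9/4)^t$ along this trajectory.

The least favorable model produces this trajectory when $\varepsilon_s=-K_s^{-1/2}H_se_s$. Here $e_{s+1}=F_se_s$, so (8) gives

$$\|\varepsilon_s\|^2=e_s^\top\Pi_se_s-e_{s+1}^\top X_se_{s+1}\le e_s^\top\Pi_se_s-e_{s+1}^\top\Pi_{s+1}e_{s+1}.$$

By (18) and $Y_s\ge V_s$, we have $0\le\Pi_s\le V_s^{-1}$. Summing over $s$ gives $\sum_{s<t}\|\varepsilon_s\|^2\le\|e_0\|^2=2$. Hence $\zeta=\operatorname{col}(e_0,\varepsilon_0,\dots,\varepsilon_{t-1})$ satisfies $\|\zeta\|^2\le4$ along this trajectory.

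For arbitrary inputs, $\chi_t=\Psi_t\zeta$ for a deterministic matrix $\Psi_t$. The trajectory above shows that $\|\Psi_t\|^2\ge\frac12(9/4)^t$. Under the least favorable model, $\zeta$ has identity covariance. Therefore

$$4\,\overline{\mathrm{MSD}}_t=\operatorname{tr}(\Psi_t\Psi_t^\top)\ge\|\Psi_t\|^2\ge\tfrac12(9/4)^t. \qquad ∎$$

For $c\le c_0$, all four limiting local filters are stable. The network diverges because the dynamics move an error to the other coordinate just as diffusion passes it to a node that does not measure that coordinate.

**Remark.** The claim $\bar{\mathcal Q}>0$ in [1] can fail even when $\bar{\mathcal A}$ is stable. On a complete graph, Corollary 4.5(c) applies. If $V_{k,0}=V_0$, every node reproduces the centralized filter. All $N+1$ blocks of $\eta_t$ then coincide, and $\bar{\mathcal Q}$ has rank $n$.

## VI. Conclusions

Local observability and a small tolerance do not ensure a bounded error for the robust diffusion filter. With nonsingular noise covariances, they do ensure that the filters and the least favorable model converge. Stability of $\bar{\mathcal A}$ is then necessary and sufficient for stability of the limiting error system, and it is sufficient for convergence of the covariance. The proof needs only the contraction (15), the linear recursion (16) and one limit argument. We have not tried to optimize the threshold $c_0$.
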